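# A SHORT LOCAL CONVERGENCE PROOF FOR SECANT PRECONDITIONERS WITH DAMPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez (Journal of Computational and Applied Mathematics, 60, pp. 115-125, 1995) studied an inexact Newton method that first tries a damped quasi-Newton step. If that step is rejected, the preconditioned Newton equation is solved to a relative tolerance that tends to zero. His main theorem concerns a solution with nonsingular Jacobian and preconditioners that are bounded together with their inverses. It says that the method converges locally. If, in addition, the preconditioners satisfy the secant equation and their successive differences tend to zero, then the convergence is superlinear and only finitely many trial steps are rejected. We give a short self-contained proof. One residual estimate yields both acceptance and superlinearity, without computing the damping parameters or using the Dennis-Moré theorem. The Jacobian need only be continuous. We also correct an auxiliary linear-rate estimate in that paper.

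**Key words:** Nonlinear systems, inexact Newton method, secant preconditioners, superlinear convergence.

**AMS:** 65H10

## 1. Introduction.

Consider a system of $n$ equations in $n$ unknowns,

$$F(x)=0, \tag{1.1}$$

with Jacobian $J(x)$. At an iterate $x_k$, write $F_k=F(x_k)$, $J_k=J(x_k)$ and

$$R_k(s)=F_k+J_ks. \tag{1.2}$$

Newton's method takes the step that annihilates the residual $R_k$. Dembo, Eisenstat and Steihaug [1982] showed that, near a solution with nonsingular Jacobian, it is enough to keep the relative residual $\|R_k(s_k)\|/\|F_k\|$ below a constant less than one. The convergence is superlinear if the relative residual tends to zero, but enforcing this can make the linear solves increasingly expensive.

Martínez [1993] avoided this expense by generating preconditioners $B_k$ through secant updates and trying the step $d_k=-B_k^{-1}F_k$ first, against a fixed tolerance. Martínez [1995] extended the method by allowing $d_k$ to be damped and by stopping the linear solver on the preconditioned residual. He attributes that stopping rule to work with Kozakevich and Zambaldi. The main result of the 1995 paper is its Theorem 2.5, the theorem described in the abstract.

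The only earlier proof of this theorem that we know is the original one. It has four ingredients:

1. the local and superlinear convergence theorems of Dembo, Eisenstat and Steihaug [1982];
2. inner-product formulas for the two damping parameters, with a separate proof for each that it tends to one;
3. a repetition of the proofs of Theorem 2.2 and Corollary 2.3 of Dennis and Moré [1974], which gives superlinearity along the accepted steps;
4. the argument of Theorem 2.3 of Martínez [1993], which gives $R_k(d_k)=o(\|F_k\|)$ and, together with the second ingredient, eventual acceptance.

We reverse the order and begin with a direct proof that $R_k(d_k)=o(\|F_k\|)$. Each damping rule minimizes a residual over a line that contains $d_k$, so the damped step inherits this estimate. It is therefore eventually accepted, and the same estimate makes the convergence superlinear. The second and third ingredients disappear. What is needed from the other two is proved below, using only the mean value inequality and elementary estimates of norms.

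Several of the ideas are not ours. Theorem 2.1 is a version of the argument of Dembo, Eisenstat and Steihaug [1982], with the initial iterations handled as in Martínez [1995]. The estimate $R_k(d_k)=o(\|F_k\|)$ and the comparison of the two stopping rules through the condition number of $B_k$ are due to Martínez. Reading a quasi-Newton step as an inexact Newton step with residual $(J_k-B_k)d_k$ is classical; see Cătinaş [2005] for a systematic account. The passage from the secant equation to the Dennis-Moré condition is also standard. Our contribution is to treat damping by minimality alone and to reduce the asymptotic analysis to one estimate.

Section 2 contains the algorithm and the complete proof. It covers Theorems 2.2-2.5 of Martínez [1995] at full strength, without their Lipschitz hypothesis. It also proves the convergence asserted in his Theorem 2.1, with a corrected linear rate. Section 3 shows that the rate originally stated, which is not part of the main theorem, is false. Section 4 records two by-products of the proof.

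## 2. Main Algorithm.

Norms are Euclidean. Fix numbers $0<\theta_k\le\theta<1$ with $\theta_k\to0$. Iteration $k$ uses the point $x_k$ and a nonsingular matrix $B_k$.

**Step 1.** Put $d_k=-B_k^{-1}F_k$ and $s_k^0=\lambda_kd_k$. Here $\lambda_k$ is either $1$, or a minimizer of $\|R_k(\lambda d_k)\|$, or a minimizer of $\|B_k^{-1}R_k(\lambda d_k)\|$, over $\lambda\in\mathbb R$. The choice may vary with $k$.

**Step 2.** If

$$\|R_k(s_k^0)\|\le\theta\|F_k\|, \tag{2.1}$$

*accept* the trial step and put $s_k=s_k^0$. Otherwise *reject* it and take any $s_k$ such that

$$\|B_k^{-1}R_k(s_k)\|\le\theta_k\|B_k^{-1}F_k\|. \tag{2.2}$$

**Step 3.** Put $x_{k+1}=x_k+s_k$.

**Local assumptions.** The map $F:\Omega\to\mathbb R^n$ is $C^1$ on an open convex set $\Omega\subset\mathbb R^n$. It vanishes at $x_*\in\Omega$, and $J_*=J(x_*)$ is nonsingular. For a fixed constant $M\ge1$, the preconditioners satisfy $\|B_k\|\le M$ and $\|B_k^{-1}\|\le M$ for all $k$.

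Write $e_k=x_k-x_*$ and $\|v\|_*=\|J_*v\|$. The notation $u_k=o(a_k)$ means that $\|u_k\|\le\delta_ka_k$ for large $k$, with $\delta_k\to0$. Superlinear convergence means that $e_{k+1}=o(\|e_k\|)$. Let $\eta_k=\|R_k(s_k)\|/\|F_k\|$. If $F_k=0$, the zero step is accepted from then on, and we put $\eta_k=0$.

The inequality $\|B_k^{-1}u\|\le\|B_k^{-1}v\|$ implies $\|u\|\le M^2\|v\|$. Hence (2.2) gives

$$\eta_k\le M^2\theta_k\qquad\text{if the trial step is rejected.} \tag{2.3}$$

Since $\lambda=1$ competes in both minimizations of Step 1, we also have, for all three choices of $\lambda_k$,

$$\|R_k(s_k^0)\|\le M^2\|R_k(d_k)\|. \tag{2.4}$$

This is all that we need to know about $\lambda_k$.

We start by passing from residuals to errors.

**Theorem 2.1.** *Let the local assumptions hold.*

*(i) If $x_k\to x_*$ and $\eta_k\to0$, the convergence is superlinear.*

*(ii) Let $t\in(\theta,1)$, and choose an integer $m\ge0$ such that $M^2\theta_k\le\theta$ for $k\ge m$. There is $\varepsilon>0$ such that, whenever $\|e_0\|\le\varepsilon$, the iterates are well defined, converge to $x_*$, and satisfy $\|e_{k+1}\|_*\le t\|e_k\|_*$ for $k\ge m$.*

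**Proof.** Given $\omega\in(0,1)$, choose a ball $U=\{x:\|x-x_*\|_*\le\rho\}\subset\Omega$, with $\rho>0$, on which $\|(J(x)-J_*)v\|\le\omega\|v\|_*$ for all $v$. Let $x_k\in U$. Then $\|J_kv\|\ge(1-\omega)\|v\|_*$, so $J_k$ is nonsingular and (2.2) can be satisfied. The mean value inequality gives $\|F_k-J_*e_k\|\le\omega\|e_k\|_*$. Thus $\|F_k\|\le(1+\omega)\|e_k\|_*$ and $\|J_ke_k-F_k\|\le2\omega\|e_k\|_*$. From the identity $J_ke_{k+1}=R_k(s_k)+(J_ke_k-F_k)$ we obtain

$$\|e_{k+1}\|_*\le\frac{(1+\omega)\eta_k+2\omega}{1-\omega}\,\|e_k\|_*. \tag{2.5}$$

Since $\omega$ is arbitrary, (i) follows.

For (ii), note that (2.1) and (2.3) give $\eta_k\le M^2$ for all $k$, and $\eta_k\le\theta$ for $k\ge m$. Fix $\omega$ so small that the factor in (2.5) is at most $t$ when $\eta_k\le\theta$. Let $C>1$ be the value of this factor at $\eta_k=M^2$. If $\|e_0\|_*\le\rho/C^m$, induction shows that $x_0,\dots,x_m\in U$. Each later step multiplies $\|e_k\|_*$ by at most $t$, so the iterates stay in $U$ and converge to $x_*$. $\square$

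The next theorem is the core of the argument. Its hypothesis, the Dennis-Moré condition, concerns only the steps actually taken. We show that it controls $d_k$ even when the trial step is rejected.

**Theorem 2.2.** *Let the local assumptions hold. Suppose that $x_k\to x_*$ and*

$$(B_k-J_*)s_k=o(\|s_k\|). \tag{2.6}$$

*Then $s_k=s_k^0$ for all large $k$, and the convergence is superlinear.*

**Proof.** We may assume that $F_k\ne0$ for all $k$, since otherwise both conclusions are trivial. As $J_k\to J_*$, the matrices $J_k$ and $J_k^{-1}$ are bounded for large $k$, and

$$(B_k-J_k)s_k=o(\|s_k\|). \tag{2.7}$$

We claim that

$$R_k(d_k)=o(\|F_k\|). \tag{2.8}$$

Along the iterations at which the trial step is accepted, $s_k=\lambda_kd_k$. Here $\lambda_k\neq0$, because the zero step fails (2.1). Cancelling $\lambda_k$ in (2.7) gives

$$R_k(d_k)=(J_k-B_k)d_k=o(\|d_k\|)=o(\|F_k\|).$$

Along the other iterations, $R_k(s_k)=o(\|F_k\|)$ by (2.3), and so $s_k=J_k^{-1}(R_k(s_k)-F_k)=O(\|F_k\|)$. By (2.7),

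$$s_k-d_k=B_k^{-1}\big[R_k(s_k)+(B_k-J_k)s_k\big]=o(\|F_k\|).$$

Hence $R_k(d_k)=R_k(s_k)-J_k(s_k-d_k)=o(\|F_k\|)$. This proves (2.8).

By (2.4) and (2.8), $R_k(s_k^0)=o(\|F_k\|)$. Therefore (2.1) holds, and $s_k=s_k^0$, for all large $k$. The same estimate now says that $\eta_k\to0$, and Theorem 2.1(i) applies. $\square$

It remains to specialize to secant preconditioners. This gives the main theorem.

**Theorem 2.3.** *Under the local assumptions, there is $\varepsilon>0$ such that $x_k\to x_*$ whenever $\|x_0-x_*\|\le\varepsilon$. Moreover, suppose that $x_k\to x_*$, that $\|B_{k+1}-B_k\|\to0$, and that either*

$$B_{k+1}s_k=F_{k+1}-F_k\quad\text{for all }k \tag{2.9}$$

*or, more generally,*

$$(B_{k+1}-J_*)s_k=o(\|s_k\|). \tag{2.10}$$

*Then $s_k=s_k^0$ for all large $k$, and the convergence is superlinear.*

**Proof.** The first assertion is contained in Theorem 2.1(ii). If $x_k\to x_*$, the mean value inequality and the continuity of $J$ give $F_{k+1}-F_k-J_*s_k=o(\|s_k\|)$. So (2.9) implies (2.10). Subtracting $(B_{k+1}-B_k)s_k=o(\|s_k\|)$ from (2.10) gives (2.6), and Theorem 2.2 applies. $\square$

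Our Theorem 2.2 contains Theorems 2.2 and 2.3 of Martínez [1995], and our Theorem 2.3 contains his Theorems 2.4 and 2.5. As in his proof, $\varepsilon$ depends on the preconditioners only through their bound.

## 3. Some particular cases.

Theorem 2.1 of Martínez [1995] asserts that, for $x_0$ close enough to $x_*$,

$$\|e_{k+1}\|_*\le\theta\|e_k\|_*\quad\text{for all }k\ge0. \tag{3.1}$$

Our Theorem 2.1(ii) has a factor $t>\theta$ and starts at $k=m$. The following examples show that neither restriction can simply be dropped. Both satisfy all the hypotheses of his Theorem 2.1, including the Lipschitz condition. In both, $x_*=0$, $J_*=I$ and $\lambda_k=1$.

**1. The factor cannot be $\theta$.** Take $n=1$, $F(x)=x+x^2$, $x_0\in(0,1)$ and $B_k=(1+2x_k)/(1-\theta)$. Then $R_k(d_k)=\theta F_k$, so every trial step is accepted, and

$$x_{k+1}=\theta x_k+(1-\theta)\frac{x_k^2}{1+2x_k}\in(\theta x_k,\,x_k).$$

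The local assumptions hold with $M=3/(1-\theta)$. Yet (3.1) fails at every iteration, however small $x_0$ is.

**2. The error can grow initially.** Take $n=2$, $F(x)=x$, $B_k=\operatorname{diag}(1/3,\,1/\theta_0)$ and $x_0=(a,0)$ with $a>0$. The trial step $d_0=(-3a,0)$ has residual $(-2a,0)$ and is rejected. The step $s_0=(-a,3a)$ satisfies (2.2), since

$$B_0^{-1}R_0(s_0)=(0,3a\theta_0),\qquad B_0^{-1}F_0=(3a,0).$$

It gives $\|x_1\|=3\|x_0\|$, however small $a$ is.

## 4. Final remarks.

The limit $\lambda_k\to1$, on which the original proof depends, is now a consequence. Under the hypotheses of Theorem 2.2, and provided no $F_k$ vanishes,

$$(\lambda_k-1)J_kd_k=R_k(s_k^0)-R_k(d_k)=o(\|F_k\|),$$

while $J_kd_k=R_k(d_k)-F_k$ has norm $(1+o(1))\|F_k\|$.

The stopping rule (2.2) and the damping rules enter the estimates only through (2.3) and (2.4). Hence the three theorems also hold for any other choice of $\lambda_k$ that satisfies (2.4). They likewise hold when (2.2) is replaced by $\|R_k(s_k)\|\le\theta_k\|F_k\|$, which with $\lambda_k=1$ is the method of Martínez [1993].
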